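# Multi-agent on-policy evaluation at the rate $t^{-4/3}$ via shifted primal-dual iterations

Claude

*Autonomous unpublished manuscript*

Policy evaluation estimates the return of a fixed policy and is a basic step in reinforcement learning. In multi-agent reinforcement learning (MARL), rewards or transitions are spread over a network, so communication rounds are a main cost.

Chen et al. [1] studied the regularized primal-dual form of this problem on time-varying, directed, jointly connected graphs. After $t$ rounds, their time-averaged iterates reach the saddle value within $O(t^{-1/2})$. The constant depends on the suprema of the iterates and gradients, but not explicitly on the conditioning.

Faster rates are known. Linear rates that deteriorate with the conditioning appear in [2, 3], and sampled updates on a fixed digraph are treated in [4]. Uniformly in the conditioning, the best rate we know is $1/t$, both for one agent [5] and, up to logarithms, on time-varying undirected graphs [6]. It cannot be improved for general bilinear couplings [7]. If the feature covariance has spectrum in $[\mu,L]$ and the regularization weight is $\rho\ge\mu$, the optimal method for general couplings needs order $L/\sqrt{\mu\rho}$ steps per digit [8]. For the unregularized problem, optimal rates with well-conditioned features are given in [9].

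This letter makes two contributions. First, we show that on-policy data allow both general bounds to be beaten. Our algorithm has error $O(t^{-4/3})$, uniformly in $\mu$, $\rho$ and the discount factor. For $\rho\ge\mu>0$ it needs only $O((L/\mu)^{1/2}(L/\rho)^{1/4})$ network averages per digit. Second, we prove a matching lower bound for deterministic first-order methods, in the error measure of [1], when $\rho$ is not too small. It shows that the uniform exponent $4/3$ is optimal.

Several tools are borrowed. Changes of variables in primal-dual and gradient temporal-difference methods appear in [10, 11]. Block preconditioning [12], Chebyshev iteration and homotopy [10, 13] are standard. Placing alternate links of a chain at distant agents follows [14]. The new elements are a dual shift that weakens the coupling, and the hard Markov chain.

**Problem description.** There are $N\ge2$ agents. In round $t$ they send messages along the edges of a digraph $G_t$. The union of any $B$ consecutive graphs is strongly connected. Agent $i$ holds $A_i,C_i\in\mathbb R^{d\times d}$, with $C_i$ symmetric, and $b_i\in\mathbb R^d$. Their network averages are $A,C,b$. As in [1], the problem is

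$$\min_{\theta_i}\max_{\omega_i}\ \frac1N\sum_{i=1}^N\Big[\omega_i^\top(A_i\theta_i-b_i)-\tfrac12\omega_i^\top C_i\omega_i+\tfrac\rho2\|\theta_i\|^2\Big] \tag{1}$$

subject to $\theta_1=\dots=\theta_N$ and $\omega_1=\dots=\omega_N$. We write $J$ for the objective, and $J(z)$ for its value when all agents hold $z=(\theta,\omega)$. Let $\|x\|_X^2=x^\top Xx$.

**Assumption 1.** We have $C\succ0$ and $\mu I\preceq C\preceq LI$, where $\mu=0$ is allowed. Moreover $0<\rho\le L$, $\gamma\in[0,1)$, and

$$|x^\top(C-A)y|\le\gamma\|x\|_C\|y\|_C\quad\text{for all }x,y. \tag{2}$$

In the model of [1], $C=\mathbb E[\phi(s)\phi(s)^\top]$ and $A=\mathbb E[\phi(s)(\phi(s)-\gamma\phi(s'))^\top]$ under the stationary distribution. Then (2) follows from Cauchy–Schwarz, as in [15]. For sample averages along a trajectory $s_0,\dots,s_m$, it holds with $\gamma(1+\|\phi(s_m)\|_{C^{-1}}^2/m)^{1/2}$ in place of $\gamma$, and we require this number to be below 1.

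Let $z^*$ be the saddle point, let $J^*=J(z^*)$, and let $R\ge\|z^*\|$. We measure the error by

$$\mathcal E(z)=\max\Big\{|J(z)-J^*|,\ \max_{\|\omega'\|\le R}J(\theta,\omega')-J^*\Big\}.$$

The first entry is the quantity bounded in [1, Theorems 2 and 3]. The second is the primal gap, the measure used in [7], and it dominates $\frac\rho2\|\theta-\theta^*\|^2$. Put

$$h=\min\Big\{\frac1{1-\gamma},\sqrt{\frac L\rho}\Big\},\qquad K=\sqrt{\frac{hL}{\mu}}+\sqrt{\frac{L}{\rho+(1-\gamma)^2\mu}},$$

with $K=\infty$ if $\mu=0$.

**Distributed policy evaluation algorithm.** The agents know $N,B,L,\mu,\rho,\gamma$, but not $R$. After dividing $J$ by $L$, we take $L=1$. For $\lambda\in(0,1]$ define

$$J_\lambda=J+\tfrac\lambda2(\|\theta\|^2-\|\omega\|^2),\quad \rho_\lambda=\rho+\lambda,\quad C_\lambda=C+\lambda I,\quad \alpha=\tfrac12\max\{1-\gamma,\sqrt{\rho_\lambda}\}.$$

We shift the dual variable by writing $\omega=\nu+\alpha\theta$. In the variables $(\theta,\nu)$, the Hessian of $J_\lambda$ is

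$$M=Z^\top(\nabla^2J_\lambda)Z=\begin{bmatrix}P&F^\top\\F&-C_\lambda\end{bmatrix},\qquad Z=\begin{bmatrix}I&0\\\alpha I&I\end{bmatrix},$$

where $S=(A+A^\top)/2$, $P=\rho_\lambda I+2\alpha S-\alpha^2C_\lambda$ and $F=A-\alpha C_\lambda$. The shift gives the primal block the extra curvature $\alpha S$, which controls the coupling.

For $a'\ge2a>0$, let $\mathrm{Ch}(X,r;a,a')$ be the iterate $x_n$, with $n=\lceil4\sqrt{a'/a}\,\rceil$, of the recursion

$$x_0=0,\quad x_1=\frac{2r}{a'+a},\quad \kappa_{i+1}x_{i+1}=2\kappa_i\Big(yx_i+\frac{2(r-Xx_i)}{a'-a}\Big)-\kappa_{i-1}x_{i-1}.$$

Here $y=(a'+a)/(a'-a)$ and $\kappa_i=T_i(y)$, where $T_i$ is the Chebyshev polynomial. With $p=\rho_\lambda/2+\alpha(1-\gamma)\mu$, define the linear map

$$Q(r_1,r_2)=\big(\mathrm{Ch}(P,r_1;p,8\alpha),\ \mathrm{Ch}(C_\lambda,r_2;\mu+\lambda,4)\big).$$

Start from $z_{-1}=0$. Stage $j=0,1,\dots$ uses $\lambda=\lambda_j=4^{-j}$ and computes

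$$z_j=z_{j-1}-Z\,\mathrm{Ch}\big(QMQM,\ QMQZ^\top\nabla J_\lambda(z_{j-1});\ \tfrac14,\ \tfrac7\alpha\big). \tag{3}$$

At any time, the output is the last completed $z_j$.

Each gradient, and each product with $P$, $C_\lambda$ or $M$, requires one average of local vectors of length at most $2d$. Let $\tau$ be the number of rounds per average. Labelled agents can average exactly by flooding, since every $B$ rounds bring a given vector to a new agent. This gives $\tau=(N-1)B$ if a message may carry $N$ vectors, and $\tau=N(N-1)B$ if it carries one. Neither balanced weights nor out-degrees are needed.

**Main results.** The symbols $c,c_1,c_2,\dots$ denote positive absolute constants. Proofs are in Appendix A. We begin with consensus and boundedness.

**Theorem 1.** Under Assumption 1 and with exact averaging, all agents hold the same $z_j$, and
$$\|z_j\|\le7R,\qquad \mathcal E(z_j)\le27\cdot4^{-j}LR^2.$$

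Next we give the convergence rate.

**Theorem 2.** In the setting of Theorem 1, let $k=\lfloor t/\tau\rfloor\ge1$. The output $z$ of Algorithm (3) after $t$ rounds satisfies

$$\mathcal E(z)\le c_1LR^2\min\{k^{-4/3},\,hk^{-2}\}\,e^{-c_2k/K}. \tag{4}$$

On balanced graphs, flooding can be replaced by the Laplacian steps $I-\sigma\mathcal L_t$ of [1].

**Theorem 3.** Let Assumption 1 hold. Suppose that the matrices $I-\sigma\mathcal L_t$ are doubly stochastic and that any $\tau_0$ consecutive steps halve the Euclidean distance to consensus. Suppose also that $\|A_i\|,\|C_i\|\le\Lambda L$ with $\Lambda\ge1$, and enlarge $R$ so that $\|b_i\|\le LR$.

Run Algorithm (3) with $\mu=0$. In stage $j$, compute each average by $\lceil c(j+\log(2N\Lambda))\rceil\tau_0$ Laplacian steps, followed by $(N-1)B$ rounds of coordinatewise maxima. Then the conclusions of Theorem 1 hold, and (4) holds with $K=\infty$ and $\tau=c(\tau_0\log(2N\Lambda t)+NB)$.

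If the diagonal entries are positive and all nonzero entries are at least $w$, then $\tau_0=O(N^2B/w)$ [16].

For the lower bound, a *first-order method* is a deterministic protocol of the following kind. Agent $i$ initially holds $b_i$. It may multiply held vectors by $A_i$, $A_i^\top$ or $C_i$, and it may form any vector supported on the union of the supports of its held vectors. It may send held vectors to its out-neighbors, and it outputs held vectors $\theta_i,\omega_i$. Its decisions depend only on the problem parameters and on what it has observed. Local work and message sizes are unlimited. This class contains Algorithm (3), and the algorithm of [1] started at zero.

**Theorem 4.** Let $k=\lfloor t/((N-1)B)\rfloor\ge1$, $\gamma\in[0,1)$, $R>0$, $\mu\ge0$, and
$$\max\{\mu,Lk^{-4/3}\}\le\rho\le L/5.$$
There are a graph sequence and two instances of (1) with $d=4k+12$ that satisfy Assumption 1 and $\|z^*\|\le R$, and that come from finite irreducible aperiodic Markov chains, with the following property. On at least one of them, the output of any given first-order method after $t$ rounds satisfies

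$$|J-J^*|\ge c_3LR^2\,hk^{-2}\,e^{-c_4k/K}. \tag{5}$$

In this range $hk^{-2}\le k^{-4/3}$. Hence, for $\tau=(N-1)B$, (4) and (5) agree up to absolute constants in front and in the exponent. For $k\ge4$, the choice $\mu=0$, $\rho=Lk^{-4/3}$, $\gamma=1-k^{-2/3}$ shows that the best error bound uniform in $\mu,\rho,\gamma$ has order $LR^2(NB/t)^{4/3}$. For fixed $\gamma$, (4) gives the rate $t^{-2}$ uniformly in $\mu$ and $\rho$. For $\rho=\mu$ it gives $O((L/\mu)^{3/4})$ averages per digit, compared with order $L/\mu$ in [8].

We do not claim optimality outside the range of Theorem 4. The dependence on $N$ is matched only when messages carry $N$ vectors. Data violating (2), such as general off-policy data, are not covered.

**Case studies: case 1 parallel computing.** We discuss the two settings of [1] analytically and report no experiments. If $A_i=A$ and $C_i=C$, only $b$ has to be averaged, once. Then (4) holds with $k$ counting local matrix-vector products. For the value $\gamma=0.9$ used in [1], we have $h\le10$ and the error is $O(LR^2/k^2)$.

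**Case studies: case 2 distributed exploring.** Suppose that each agent's data are stationary on its own part of the state space. Each pair $(A_i,C_i)$ then satisfies (2), and so does the average, by Cauchy–Schwarz. The instances in Theorem 4 are also obtained by partitioning a state space among the agents.

**References**

1. Chen G, Pu C L, Zhou Y Y, et al. Multi-agent robust policy evaluation for reinforcement learning via primal-dual online time-averaging. Sci China Inf Sci, 2025, 68: 229203
2. Wai H T, Yang Z, Wang Z, et al. Multi-agent reinforcement learning via double averaging primal-dual optimization. In: Proceedings of NeurIPS, 2018
3. Sha X, Zhang J, You K, et al. Fully asynchronous policy evaluation in distributed reinforcement learning over networks. Automatica, 2022, 136: 110092
4. Yang H, Zhao S, Liu Y. Distributed TD tracking with linear function approximation over directed communication networks. 2026. arXiv:2605.04466
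5. Liu B, Liu J, Ghavamzadeh M, et al. Finite-sample analysis of proximal gradient TD algorithms. In: Proceedings of UAI, 2015
6. Beznosikov A, Rogozin A, Kovalev D, et al. Near-optimal decentralized algorithms for saddle point problems over time-varying networks. 2021. arXiv:2107.05957
7. Ouyang Y, Xu Y. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. Math Program, 2021, 185: 1–35
8. Kovalev D, Borodich E. On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization: lower bounds and optimal algorithms. 2024. arXiv:2411.14601
9. Li T, Lan G, Pananjady A. Accelerated and instance-optimal policy evaluation with linear function approximation. 2021. arXiv:2112.13109
10. Chen L, Wei J. Accelerated transformed primal dual methods for smooth convex optimization problems with affine equality constraints. 2026. arXiv:2611.17026
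11. Lim H D, Lee D. Backstepping temporal difference learning. In: Proceedings of ICLR, 2023
12. Benzi M, Golub G H, Liesen J. Numerical solution of saddle point problems. Acta Numer, 2005, 14: 1–137
13. Ding D, Wei X, Yang Z, et al. Fast multi-agent temporal-difference learning via homotopy stochastic primal-dual optimization. 2019. arXiv:1908.02805
14. Scaman K, Bach F, Bubeck S, et al. Optimal algorithms for smooth and strongly convex distributed optimization in networks. In: Proceedings of ICML, 2017
15. Tsitsiklis J N, Van Roy B. An analysis of temporal-difference learning with function approximation. IEEE Trans Automat Contr, 1997, 42: 674–690
16. Nedić A, Olshevsky A, Ozdaglar A, et al. On distributed averaging algorithms and quantization effects. IEEE Trans Automat Contr, 2009, 54: 2506–2517

## Appendix A

In A.1–A.3 we take $L=1$, so $\alpha<1$. The symbol $\lesssim$ hides absolute constants.

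### A.1 Preliminary lemmas

**Lemma A1.** We have $\|A\|\le2$, $(1-\gamma)C\preceq S\preceq2C$, and

$$\alpha^2C_\lambda\preceq\tfrac12\rho_\lambda I+\alpha S\preceq P\preceq\rho_\lambda I+2\alpha S, \tag{A1}$$

$$H:=\rho_\lambda I+A^\top C_\lambda^{-1}A=P+F^\top C_\lambda^{-1}F\preceq\tfrac2\alpha P. \tag{A2}$$

*Proof.* By (2), $A=C^{1/2}(I-\Gamma)C^{1/2}$ with $\|\Gamma\|\le\gamma$. This gives the bounds on $A$ and $S$. Since $\Gamma^\top\Gamma\preceq I$, we have $(I-\Gamma)^\top(I-\Gamma)\preceq2I-\Gamma-\Gamma^\top$. Therefore
$$A^\top C_\lambda^{-1}A\preceq A^\top C^{-1}A\preceq2S.$$

If $\alpha=\sqrt{\rho_\lambda}/2$, then $\alpha^2C_\lambda\preceq\frac12\rho_\lambda I$. If $\alpha=(1-\gamma)/2$, then $\alpha^2C\preceq\alpha S$ and $\alpha^2\lambda\le\frac12\rho_\lambda$. This proves the first inequality in (A1), and the other two follow from the definition of $P$.

The identity in (A2) follows by expanding $F$. Finally, $H\preceq\rho_\lambda I+2S\preceq\frac2\alpha P$ by (A1). ∎

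Since $\rho_\lambda\le4\alpha^2$, the spectrum of $P$ lies in $[p,8\alpha]$, and $p\le4\alpha$. Let $D_\lambda=\mathrm{diag}(P,C_\lambda)$. Replacing $\lambda$ by $\lambda/4$ divides $\rho_\lambda$ by at most 4 and $\alpha$ by at most 2. Thus (A1) gives

$$\tfrac\lambda2I\preceq D_\lambda\preceq8I,\qquad D_{\lambda/4}\succeq\tfrac18D_\lambda. \tag{A3}$$

**Lemma A2.** Let $X$ be self-adjoint for some inner product, with spectrum in $[a,a']$. Norms below refer to this inner product.

(i) $\mathrm{Ch}(X,r;a,a')=\pi(X)r$ for a polynomial $\pi$ with $\|I-X\pi(X)\|\le10^{-3}$. All iterates have norm at most $2\|r\|/a$.

(ii) If $r$ and each product with $X$ carry an error of norm at most $\zeta$, every iterate changes by at most $16n^2\zeta/a'$.

*Proof.* Let $\tilde X=yI-2X/(a'-a)$, so that $\|\tilde X\|\le1$. Induction gives
$$X^{-1}r-x_i=T_i(\tilde X)X^{-1}r/\kappa_i.$$
The numbers $\kappa_i$ increase from 1, and $\kappa_n\ge\frac12e^{2n\sqrt{a/a'}}\ge\frac12e^8>10^3$. This proves (i).

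For (ii), let $w_i$ be $\kappa_i$ times the change in $x_i$. Then $w_0=0$, $w_1=f_0$ and $w_{i+1}=2\tilde Xw_i-w_{i-1}+f_i$, where $\|f_i\|\le16\kappa_i\zeta/a'$. Hence $w_i=\sum_{l<i}U_{i-1-l}(\tilde X)f_l$, where $U_l$ is the Chebyshev polynomial of the second kind. The bound $\|U_l(\tilde X)\|\le l+1$ finishes the proof. ∎

Let $z_\lambda^*$ and $J_\lambda^*$ be the saddle point and saddle value of $J_\lambda$. Put $\varepsilon_\lambda(z)=\|\nabla J_\lambda(z)\|_{D_\lambda^{-1}}$.

**Lemma A3.** (i) One stage with parameter $\lambda$ divides $\varepsilon_\lambda$ by at least 100. It uses $\lesssim\min\{\lambda^{-3/4},\sqrt{h/\lambda},K\}$ averages.

(ii) For every $z=(\theta,\omega)$, with $\varepsilon=\varepsilon_\lambda(z)$,

$$\|z-z_\lambda^*\|\le\frac{6\varepsilon}{\sqrt\lambda},\qquad |J_\lambda(z)-J_\lambda^*|\le2\varepsilon^2,\qquad \max_{\omega'}J_\lambda(\theta,\omega')-J_\lambda^*\le2\varepsilon^2.$$

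*Proof.* Write $D=D_\lambda$, $g=\nabla J_\lambda(z)$ and $\tilde g=Z^\top g=(g_\theta+\alpha g_\omega,\,g_\omega)$. By (A1),
$$\|\tilde g-g\|_{D^{-1}}=\alpha\|g_\omega\|_{P^{-1}}\le\|g_\omega\|_{C_\lambda^{-1}}\le\min\{\|g\|_{D^{-1}},\|\tilde g\|_{D^{-1}}\}.$$
So the $D^{-1}$-norms of $g$ and $\tilde g$ differ by a factor of at most 2.

Let $E=C_\lambda^{-1/2}FP^{-1/2}$ and $\hat M=D^{-1/2}MD^{-1/2}$. Then

$$\hat M=\begin{bmatrix}I&E^\top\\E&-I\end{bmatrix},\qquad \hat M^2=\mathrm{diag}(I+E^\top E,\ I+EE^\top). \tag{A4}$$

By (A2), the singular values of $\hat M$ lie in $[1,\sqrt{1+2/\alpha}]$.

(i) By Lemma A2, $Q$ is symmetric and $\frac12D^{-1}\preceq Q\preceq\frac32D^{-1}$. Hence $\tilde M=Q^{1/2}MQ^{1/2}$ has singular values in $[\frac12,\frac32\sqrt{1+2/\alpha}]$. It follows that $QMQM=Q^{1/2}\tilde M^2Q^{-1/2}$ is self-adjoint for the $Q^{-1}$ inner product and has spectrum in $[\frac14,\frac7\alpha]$.

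After the update (3), the shifted gradient $\tilde g^+$ satisfies
$$Q^{1/2}\tilde g^+=(I-\tilde M^2\pi(\tilde M^2))Q^{1/2}\tilde g.$$
Thus $\|\tilde g^+\|_Q\le10^{-3}\|\tilde g\|_Q$. Converting norms, $\varepsilon_\lambda$ is multiplied by at most $4\sqrt3\cdot10^{-3}<1/100$.

There are $\lesssim\alpha^{-1/2}$ outer steps, each using $\lesssim\sqrt{\alpha/p}+(\mu+\lambda)^{-1/2}$ averages. The total is
$$\lesssim p^{-1/2}+(\alpha(\mu+\lambda))^{-1/2}.$$
The stated count follows from $1/\alpha\le2\min\{h,\lambda^{-1/2}\}$, $2p\ge\lambda+\rho+(1-\gamma)^2\mu$ and $h\ge1$.

(ii) Let $e=Z^{-1}(z-z_\lambda^*)$, so that $Me=\tilde g$. By (A4), $\|e\|_D\le\|\tilde g\|_{D^{-1}}\le2\varepsilon$. The first bound follows from (A3) and $\|Z\|\le2$. The second follows from $J_\lambda(z)-J_\lambda^*=\frac12e^\top\tilde g$.

The left side of the third bound equals $\frac12e_\theta^\top He_\theta$. By (A2) and (A4),
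$$e_\theta^\top He_\theta\le\|\hat MD^{1/2}e\|^2=\|\tilde g\|^2_{D^{-1}}\le4\varepsilon^2.\qquad∎$$

### A.2 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* All agents start from zero and receive the same averages, so their iterates agree.

The operator $(\nabla_\theta J,-\nabla_\omega J)$ is monotone. It vanishes at $z^*$ and equals $-\lambda z_\lambda^*$ at $z_\lambda^*$. Hence $\langle z_\lambda^*,z_\lambda^*-z^*\rangle\le0$, which gives $\|z_\lambda^*\|\le R$. The saddle inequalities give
$$J_\lambda^*\le J_\lambda(\theta^*,\omega_\lambda^*)\le J^*+\lambda R^2/2,$$
and symmetrically $J_\lambda^*\ge J^*-\lambda R^2/2$.

We prove by induction that

$$\varepsilon_{\lambda_j}(z_{j-1})\le36\sqrt{\lambda_j}R,\qquad \varepsilon_{\lambda_j}(z_j)\le\sqrt{\lambda_j}R. \tag{A5}$$

For $j=0$, we have $\varepsilon_1(0)\le\|b\|=\|A\theta^*-C\omega^*\|\le3R$. For every $j$, the first inequality implies the second by Lemma A3(i). The second gives $\|z_j\|\le7R$ by Lemma A3(ii).

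Now put $\lambda=\lambda_{j+1}$. The gradients of $J_\lambda$ and $J_{4\lambda}$ at $z_j$ differ by a vector of norm $3\lambda\|z_j\|\le21\lambda R$. By (A3),
$$\varepsilon_\lambda(z_j)\le\sqrt8\cdot2\sqrt\lambda R+\sqrt{2/\lambda}\cdot21\lambda R\le36\sqrt\lambda R.$$
This proves (A5).

For $\lambda=\lambda_j$, Lemma A3(ii) now gives
$$|J(z_j)-J^*|\le\big(\tfrac{49}2+2+\tfrac12\big)\lambda R^2=27\lambda R^2.$$
With $z_j=(\theta,\omega)$, it also gives
$$\max_{\|\omega'\|\le R}J(\theta,\omega')\le\max_{\omega'}J_\lambda(\theta,\omega')+\tfrac12\lambda R^2\le J^*+3\lambda R^2.$$
The stated bounds hold for $j=-1$ as well, since $\mathcal E(0)\le3R^2$. ∎

*Proof of Theorem 2.* Let $i$ be the first stage not completed within $k/2$ averages. Summing the geometric bounds of Lemma A3(i) over stages $0,\dots,i$ gives $k\lesssim\min\{\lambda_i^{-3/4},\sqrt{h/\lambda_i}\}$. Therefore
$$\lambda_i\lesssim\min\{k^{-4/3},hk^{-2}\}.$$
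Every stage uses at most $cK$ averages. So the last stage completed within $k$ averages has index at least $i-2+k/(2cK)$. Theorem 1 now gives (4). ∎

### A.3 Proof of Theorem 3

After $m\tau_0$ Laplacian steps on inputs $x_1,\dots,x_N$, the stacked deviation from their average has norm at most $2^{-m}\sqrt N\max_i\|x_i\|$. The coordinatewise maximum is then common to all agents, and its error obeys the same bound. So the agents still have identical iterates.

Consider a stage with parameter $\lambda$ whose input has norm at most $7R$. Suppose that each average has error at most $\zeta$. By (A3) and $\alpha\ge\sqrt\lambda/2$, the following are bounded by fixed powers of $2/\lambda$: the norms of $Q,Q^{-1},M,Z$, the step counts, and the reciprocals of all interval endpoints.

Apply Lemma A2(ii) to the inner iterations. This bounds the error in each application of $Q$, and hence in each application of $QMQM$ and in the right-hand side of the outer iteration. Then apply it to the outer iteration, in the $Q^{-1}$ inner product. Together with Lemma A2(i), this gives $\Pi=(2/\lambda)^{c_5}$ with two properties:

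- every vector in the error-free stage has norm at most $\Pi R$;
- every computed vector is within $\Pi\zeta$ of its error-free value.

Take $\zeta=\lambda R/(10\Pi)$. As long as all earlier averages have error at most $\zeta$, the computed vectors have norm at most $2\Pi R$. The next local inputs then have norm at most $c_6\Lambda\Pi R$. So the next error is also at most $\zeta$, provided that
$$2^m\ge10c_6\sqrt N\Lambda\Pi^2/\lambda.$$
The prescribed $m$ satisfies this if $c$ is large enough. By induction over the averages, the output is within $\lambda R/10$ of the error-free output.

Since $\|\nabla^2J_\lambda\|\le4$, this changes $\varepsilon_\lambda$ by at most $\sqrt{2/\lambda}\cdot4\lambda R/10<0.57\sqrt\lambda R$. The error-free output has $\varepsilon_\lambda\le0.36\sqrt\lambda R$. Hence (A5) persists, and with it the conclusions of Theorem 1.

Stage $j$ uses at least $2^j$ averages, so every stage begun within $t$ rounds has $j\le1+\log_2t$. Each average therefore takes $\lesssim\tau_0\log(2N\Lambda t)+NB$ rounds, and the proof of Theorem 2 applies. ∎

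### A.4 Proof of Theorem 4

By scaling, take $L=5$, so $\rho\le1$. Put
$$n=2k+6,\qquad \beta=\frac1{4h},\qquad \bar\mu=\max\Big\{\mu,\frac{h}{400k^2}\Big\}.$$
Since $h\le\sqrt{5/\rho}\le k^{2/3}$, we have $\bar\mu\le\rho$.

*Step 1: the Markov chain.* A state is $s=(j,x,\iota,y)$, where $j\in\mathbb Z_n$ is its cell, $x,y\in\{\pm1\}$ and $\iota\in\{0,1\}$. Consider the product law under which $j,x,y$ are uniform and $\Pr(\iota=1)=\beta$.

With probability $\beta$, the next state is drawn afresh from this law. Otherwise $j$ is kept, $x$ becomes $x(1-2\iota)$, and $\iota,y$ are redrawn. The product law is stationary. All transition probabilities are positive, so the chain is irreducible and aperiodic.

Let $u_j,v_j$ $(j\in\mathbb Z_n)$ be the standard basis of $\mathbb R^{2n}$. With $\psi=x(\iota-\beta)/\sqrt{\beta(1-\beta)}$, define
$$\phi(s)=\sqrt n\,\big[x\,u_j+\psi\,(v_j-\epsilon_jv_{j+1})+\sqrt{\bar\mu}\,y\,v_j\big].$$
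In instance $+$, all $\epsilon_j$ equal 1. Instance $-$ differs only in having $\epsilon_{n/2-1}=-1$. In both, the reward is the same positive multiple of $y\mathbf 1\{j=0\}$, so $b$ is a multiple of $v_0$.

The variables $x,\psi,y$ are centered and orthonormal. Moreover,
$$\mathbb E[\phi(s')\mid s]=(1-\beta)\sqrt n\,\big[(1-2\beta)x-2\sqrt{\beta(1-\beta)}\,\psi\big]u_j.$$
Let $W$ be the signed cyclic shift with entries $W_{j,j+1}=\epsilon_j$. Put $G=I-W$, $Y=G^\top G$ and $V=Y+\bar\mu I$. Then

$$C=\begin{bmatrix}I&0\\0&V\end{bmatrix},\qquad A=\begin{bmatrix}\delta I&0\\\eta G^\top&V\end{bmatrix},$$

where $\delta=1-\gamma(1-\beta)(1-2\beta)$ and $\eta=2\gamma(1-\beta)\sqrt{\beta(1-\beta)}$. In particular $\bar\mu I\preceq C\preceq5I$, and (2) holds by stationarity.

*Step 2: the two saddle values differ.* Eliminating $\theta$ gives $J^*=\frac12b^\top(C+AA^\top/\rho)^{-1}b$. The Schur complement of the first block of $C+AA^\top/\rho$ is
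$$V+V^2/\rho+\chi Y=\rho^{-1}(Y+a_1I)(Y+a_2I),\qquad \chi=\frac{\eta^2}{\rho+\delta^2},$$
where $a_1,a_2$ are defined by
$$(w+a_1)(w+a_2)=(w+\bar\mu)(w+\bar\mu+\rho)+\rho\chi w.$$
This polynomial has positive coefficients and is nonpositive at $w=-\bar\mu$. So we may take $0<a_1\le\bar\mu\le a_2$.

If $\gamma\ge1/2$, then $\eta^2\ge\frac{27}{64}\beta\ge\frac1{10h}$. Also $\delta\le1-\gamma+3\beta\le\frac7{4h}$ and $\rho\le5/h^2$. Hence $\chi\ge h/90$, and
$$a_1\le\frac{2a_1a_2}{a_1+a_2}\le\frac{2\bar\mu(\bar\mu+\rho)}{\rho\chi}\le\frac{360\bar\mu}h.$$
If $\gamma<1/2$, then $h<2$, and the same bound follows from $a_1\le\bar\mu$.

Define $q_i\in(0,1)$ by $q_i+q_i^{-1}=2+a_i$. Then $q_i\ge e^{-\sqrt{a_i}}$. Since $Y=2I-W-W^{-1}$,
$$(Y+a_iI)^{-1}=\frac{q_i}{1-q_i^2}\sum_{m\in\mathbb Z}q_i^{|m|}W^m.$$
In instance $\pm$, the diagonal entries of $W^m$ equal $(\pm1)^{m/n}$ if $n$ divides $m$, and vanish otherwise. Therefore
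$$J^*_\pm=\xi\sum_{l\in\mathbb Z}(\pm1)^lf_{ln},\qquad f_m=\sum_{i\in\mathbb Z}q_1^{|m-i|}q_2^{|i|},$$
with the same $\xi>0$ in both instances. Termwise, $f_{m+n}\ge q_1^nf_m$. Since $J_-^*\ge0$,

$$J_+^*-J_-^*=2\xi\sum_{l\text{ odd}}f_{ln}\ge2\xi q_1^n\sum_{l\text{ even}}f_{ln}=q_1^n(J_+^*+J_-^*)\ge q_1^nJ_+^*. \tag{A6}$$

Scale the reward so that $J_+^*=\bar\mu R^2/2$. In both instances,
$$\bar\mu R^2\ge2J^*=\rho\|\theta^*\|^2+\|\omega^*\|_C^2\ge\bar\mu\|z^*\|^2,$$
so $\|z^*\|\le R$.

*Step 3: the method cannot distinguish the instances.* For $0\le m<n/2$, let *level* $m$ consist of cells $m$ and $-m-1$. Agent 1 owns the states of the even levels, and agent $N$ owns those of the odd levels. Define $A_i,C_i,b_i$ as $N$ times the corresponding expectations, restricted to the states $s$ owned by agent $i$. The other agents have zero data. The graph is the undirected path $1,2,\dots,N$ in rounds divisible by $B$, which we call active, and is empty otherwise.

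For $m\le k+1=n/2-2$, let $E_m$ be spanned by the $v_j$ with $|j|\le m$ and the $u_j$ with $-m\le j<m$. Initially all held vectors lie in $E_0$. The matrices contributed by cell $j$ involve only $u_j,v_j,v_{j+1}$. Thus the levels below $m$ have their range in $E_m$, and the levels above $m$ annihilate $E_m$. The same holds for the transposes. Only the owner of level $m$ can therefore leave $E_m$ by a local operation.

For $m\ge1$, this owner preserves $E_{m-1}$, so it must first receive a vector outside $E_{m-1}$. Such vectors originate at the owner of level $m-1$, at the other end of the path. By induction, no vector outside $E_m$ appears before $m(N-1)$ active rounds have passed.

Fewer than $(k+1)(N-1)$ active rounds occur by time $t$, so all held vectors lie in $E_{k+1}$. The instances differ only at level $k+2$, whose matrices annihilate $E_{k+1}$. Hence the two executions coincide, and the objective in (1) has the same value at their outputs.

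By (A6), on one of the instances $|J-J^*|\ge\frac14\bar\mu R^2e^{-n\sqrt{a_1}}$. Since $\rho\ge\mu$, we have $\sqrt{\mu/h}\le2\sqrt5/K$. Using $n\le8k$,
$$n\sqrt{a_1}\le152k\Big(\frac1{20k}+\sqrt{\frac\mu h}\Big)\le8+\frac{680k}K.$$
Together with $\bar\mu\ge h/(400k^2)$, this proves (5). ∎
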